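# How to choose the combining rule that needs the fewest classifiers: optimality of the maximum among symmetric selection rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ independent and identically distributed classifiers are evaluated one at a time, and that we may stop early at the price of disagreeing with the complete ensemble with probability $\delta$. We ask which combining rule allows the largest saving. Among symmetric rules that select one classifier, where disagreement means returning another one, we prove that the maximum rule is exactly optimal for every $n$ and $\delta$, provided the confidences have a known continuous distribution. No selection rule saves more than a fraction $\sqrt\delta$ of the classifiers, and the fixed level criterion of Ferreira and Alexandre is within a factor $\sqrt3/2$ of the optimum. For arbitrary symmetric rules under which no class has probability above $1/r$, the same optimal curve is obtained when $n\to\infty$ and then $r\to\infty$. For fixed $r\ge2$, $\delta\le 1/2$ and large $n$, the best saving among these rules has order $\sqrt\delta+1/(\ln r\,\ln(1/\delta))+1/r$. The maximum attains the first and last terms, and the average attains the middle one.

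**Keywords:** combining classifiers, maximum combining rule, early stopping, best choice problem, entropy inequalities

## 1 Introduction

The outputs of an ensemble can be combined by their maximum, their average, a vote or many other rules [12]. Since evaluating all the classifiers is expensive, one would like to stop as soon as the combined decision can be foreseen. Ferreira and Alexandre [6] proposed, for the maximum rule, to stop at the first classifier whose confidence exceeds a fixed level. They compared its index with the index of the maximum, and announced an extension to the average.

Later work gives stopping criteria for voting [1, 9]. For a binary majority vote, Kalman and Moscovich [10] compute optimal criteria by linear programming. Stopping at a maximum is the best choice problem [8], which has variants with recall [15] and with sampling costs [14]. In all these works the rule is fixed and only the stopping criterion is chosen.

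Here we optimize over the rule as well, for independent and identically distributed classifiers and rules that treat them symmetrically. The maximum is exactly optimal among rules that select a classifier (Theorem 4.1), and the criterion of [6] is close to this optimum (Theorem 4.2). When the decision of a large ensemble is spread over many classes, the maximum is asymptotically optimal among all symmetric rules (Theorem 4.4). When it is spread over a fixed number of classes, we determine the best saving up to an absolute constant (Theorem 4.5 and Proposition 5.1).

We know of no earlier result of this kind. The closest are the optimality of min-wise sampling in a different, non-sequential agreement problem [2], and the lower bound of Benjamini, Schramm and Wilson [3] for arbitrary Boolean functions, which is effective when $O(\sqrt n)$ inputs are read. From [3] we take the idea of comparing two runs of a procedure. The counting step in Theorem 4.1 is a probabilistic form of Landau's condition for tournaments [13]. The separation of rare, influential outputs from many small contributions in Theorem 4.5 is in the spirit of [11].

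Section 2 sets the notation and Section 3 constructs the optimal criterion. Section 4 contains the bounds for all rules, Section 5 gives examples attaining them, and Section 6 concludes.

## 2 Notation

We fix the pattern to be classified. The outputs $Z_1,\dots,Z_n$ of the $n\ge2$ classifiers are i.i.d. with law $\mu$ on a standard Borel space. In the usual case $Z_i$ is a vector of *a posteriori* probabilities. Its largest coordinate is the confidence $Y_i$, with distribution function $F$. Whenever we use the maximum rule we assume that $F$ is continuous.

A *combining rule* is a symmetric measurable function $f(Z_1,\dots,Z_n)$ with values in a finite set of classes. It is *$r$-undecided* if $P(f=c)\le1/r$ for every class $c$. Some such condition is necessary, since a decision that is known in advance needs no classifiers. The rule is *neutral* if the outputs are probability vectors on $r$ classes, $\mu$ is invariant under permutations of the classes, and $f$ commutes a.s. with these permutations. A neutral rule is $r$-undecided.

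A *selection rule* is a measurable index $J(Z_1,\dots,Z_n)\in\{1,\dots,n\}$ such that, almost surely, permuting the outputs permutes the selected index accordingly. Ties may be broken by independent uniform variables appended to the outputs. Examples are the most confident classifier (the *maximum rule*), the one with median confidence, the one closest to the average, and the winner of a round-robin tournament under any comparison, transitive or not.

A *procedure* reads $Z_1,Z_2,\dots$ up to a stopping time $L\in\{1,\dots,n\}$. It may know $\mu$ and use an independent random seed. For a combining rule it announces a class $D$, and its *disagreement* is $P(D\ne f)$. For a selection rule it returns any index $I\le L$, and its disagreement is $P(I\ne J)$; this is the comparison of indices made in [6]. In both cases its *saving* is
$$\sigma=1-EL/n .$$

We shall answer three questions:

- Which selection rule has the largest saving for a given disagreement?
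- How much is lost by using a fixed level?
- Can a general combining rule, such as the average, do better?

## 3 The model

We let the level of [6] depend on the step. Give each evaluation a price $\kappa\ge0$ and define
$$u_0=1,\qquad g_j=\int_0^1(y^j-u_j)_+\,dy,\qquad u_{j+1}=u_j+g_j-\kappa .\tag{1}$$
Equivalently, $u_{j+1}=\int_0^1\max(y^j,u_j)\,dy-\kappa$, which is the usual backward induction. For $j\ge1$, $u_j$ is continuous and decreasing in $\kappa$, and $1-j\kappa\le u_j\le1$.

Let $\kappa_n$ be the largest $\kappa$ for which $u_1,\dots,u_{n-1}\ge0$. From now on $0\le\kappa\le\kappa_n$. Put
$$\theta_j=u_j^{1/j}\quad(1\le j<n),\qquad h_j(q)=\int_0^q(y^j-u_j)_+\,dy\quad(0\le q\le1).$$
Our criterion for the maximum rule is
$$L=\min\{k<n: F(Y_k)>\theta_{n-k}\},\tag{2}$$
with $L=n$ if there is no such $k$. It returns the most confident classifier read.

**Lemma 3.1** *We have $\theta_1\ge\dots\ge\theta_{n-1}$, and $q\,h_j(q)\le h_{j+1}(q)$ for $0\le j\le n-2$.*

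**Proof:** Since $\int_{\theta_j}^1y^j\,dy\le\int_{\theta_j}^1y^{j-1}dy=(1-u_j)/j\le\kappa$,
$$u_{j+1}=\theta_j^{j+1}+\int_{\theta_j}^1y^j\,dy-\kappa\le\theta_j^{j+1}.\tag{3}$$
This gives the first assertion.

For $1\le j\le n-2$, use $g_{j\pm1}\ge\int_{\theta_j}^1(y^{j\pm1}-u_{j\pm1})\,dy$ and $u_{j+1}-2u_j+u_{j-1}=g_j-g_{j-1}$ to obtain
$$g_{j+1}-2g_j+g_{j-1}\ge\int_{\theta_j}^1y^{j-1}(1-y)^2dy-(1-\theta_j)(g_j-g_{j-1}).$$
Hence $g_{j+1}-g_j\ge\theta_j(g_j-g_{j-1})$. As $g_1\ge0=g_0$, the $g_j$ are nondecreasing.

The second assertion is trivial for $j=0$, because $h_0=0$. For $j\ge1$ let $\Delta(q)=h_{j+1}(q)-qh_j(q)$. It is nonnegative on $[0,\theta_j]$, where $h_j$ vanishes. On $[\theta_j,1]$,
$$\Delta'(q)=qu_j-u_{j+1}-h_j(q).$$
This derivative is concave, and it is nonnegative at $\theta_j$ by (3). So $\Delta$ first increases and then possibly decreases on that interval. Since $\Delta(1)=g_{j+1}-g_j\ge0$, we have $\Delta\ge0$ throughout. $\triangle$

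The levels in (2) therefore rise with $k$. If the criterion stops at $k<n$, then $Y_k$ is the largest confidence so far, and it is the overall maximum with conditional probability $F(Y_k)^{n-k}$. Backward induction shows that (2) satisfies
$$P(I=J)-\kappa EL=u_n .\tag{4}$$

The disagreement of (2) is continuous in $\kappa$. It is $0$ at $\kappa=0$, where all $\theta_j=1$. At $\kappa_n$ some $\theta_j$ vanishes, so $\theta_{n-1}=0$, $L=1$ and the disagreement is $1-1/n$. Thus every $\delta\in(0,1-1/n]$ is obtained with some $\kappa>0$. We write $s_n(\delta)$ for the corresponding saving. We also set $s_n(0)=0$, and $s_n(\delta)=1-1/n$ for $\delta>1-1/n$.

## 4 Theoretical results

Throughout, $C$ denotes an absolute constant that may change from line to line. For a function $G\ge0$ of independent variables let $\operatorname{Ent}G=E(G\ln G)-EG\ln EG$. A subscript $B$ means that only the variables with index in $B$ are integrated. Besides the Efron–Stein and Gaussian concentration inequalities [4], we use the following facts.

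**(a)** [7] If the event $A_i$ depends on $m\ge 2$ independent variables but not on the $i$-th, then $P(\bigcap_{i\le m}A_i)\le\prod_{i\le m}P(A_i)^{1/(m-1)}$.

**(b)** [4] If the sets $B$ cover all the indices, then $\operatorname{Ent}G\le\sum_BE\operatorname{Ent}_BG$.

**(c)** [4] Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.

**(d)** [5] Martingale differences $d_i$ satisfy $E|\sum d_i|^8\le C\,E\big(\sum E(d_i^2\mid\text{past})\big)^4+C\sum E|d_i|^8$.

### 4.1 Selection rules

**Theorem 4.1** *Let $0<\delta\le1-1/n$. For every law $\mu$ and every selection rule, a procedure with disagreement at most $\delta$ has saving at most $s_n(\delta)$. The maximum rule with criterion (2) attains this bound.*

Under a general rule, later outputs may reveal that an earlier classifier is the winner. The proof bounds the whole value of this possibility at the moment the earlier classifier is read.

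**Proof:** By (4) it is enough to prove $P(I=J)-\kappa EL\le u_n$ for every rule and procedure. We may fix the seed. From (1), $u_n=u_{n-L}+\sum_{i\le L}g_{n-i}-\kappa L$. The desired inequality is therefore
$$E\big(1_{\{I=J\}}-u_{n-L}\big)\le\sum_{i=1}^ng_{n-i}P(L\ge i).$$
Fix $i$ and condition on values of $Z_1,\dots,Z_{i-1}$ for which $L\ge i$. It suffices to show that
$$E\big[1_{\{I=i\}}(1_{\{J=i\}}-u_{n-L})\big]\le g_{n-i}.\tag{5}$$

For $i\le k\le n$, let $A_k$ be the set of values $z$ such that, with $Z_i$ replaced by $z$, the procedure stops by step $k$ and returns $i$. Put $A_{i-1}=\emptyset$ and $q_k=1-\mu(A_k)$. The sets increase with $k$, and $A_k$ is determined by $\mathcal G_k$, the $\sigma$-field generated by $Z_{i+1},\dots,Z_k$. Moreover,
$$P(I=i,\ L=k\mid\mathcal G_k)=q_{k-1}-q_k.\tag{6}$$
Define the list $\Pi_k=(Z_i,Z_{k+1},\dots,Z_n)$ and the event
$$H_k=\{Z_l\notin A_{l-1}\text{ for all }i<l\le k\}\in\mathcal G_k .$$

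If $I=i$, then $Z_i\in A_n$, so there is a first $k\ge i$ for which $\Pi_k$ meets $A_k$. For this $k$ the event $H_k$ occurs, because $Z_l$ belongs to $\Pi_{l-1}$. Also $\Pi_k$ misses $A_{k-1}$, because either $k=i$ or $\Pi_k$ is contained in $\Pi_{k-1}$.

Given $\mathcal G_k$, the event that $\Pi_k$ meets $A_k$ and misses $A_{k-1}$ has probability $q_{k-1}^{n-k+1}-q_k^{n-k+1}$. It is symmetric in the $n-k+1$ members of $\Pi_k$, so on this event they are equally likely to be selected. Its intersection with $\{J=i\}$ thus has conditional probability at most
$$\frac{q_{k-1}^{n-k+1}-q_k^{n-k+1}}{n-k+1}=\int_{q_k}^{q_{k-1}}y^{n-k}dy .$$
By (6) and $u_{n-k}\ge0$, the left side of (5) is at most
$$\sum_{k=i}^nE\Big[1_{H_k}\int_{q_k}^{q_{k-1}}(y^{n-k}-u_{n-k})\,dy\Big]\le\sum_{k=i}^nE\Big[1_{H_k}\big(h_{n-k}(q_{k-1})-h_{n-k}(q_k)\big)\Big].$$
For $k<n$, Lemma 3.1 gives
$$E\big[1_{H_{k+1}}h_{n-k-1}(q_k)\big]=E\big[1_{H_k}q_kh_{n-k-1}(q_k)\big]\le E\big[1_{H_k}h_{n-k}(q_k)\big].$$
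The sum therefore telescopes to at most $h_{n-i}(1)=g_{n-i}$, which proves (5). $\triangle$

The next result gives a closed form bound and measures the loss caused by a fixed level.

**Theorem 4.2** *For every selection rule, a procedure with disagreement $\delta$ satisfies*
$$\sigma^2\le(1-1/n)\,\delta .$$
*For the maximum rule stopped at the first $Y_i>p$, or at $n$ if there is none, and with $\tau=nP(Y_1>p)$,*
$$\sigma^2\ge\Big(1-\frac{\min(1,\tau)}4\Big)(1-1/n)\,\delta .$$

**Proof:** Run the procedure twice on the same outputs $Z=(Z_1,\dots,Z_n)$, with independent seeds and in independent uniformly random orders. Let $Q,Q'$ be the sets of indices read and $I,I'$ the indices returned. We estimate the probability of $\mathcal E=\{I\notin Q',\ I'\notin Q\}$ in two ways.

For $i\ne j$, the variable $v_{ij}=P(I=i,\ j\notin Q\mid Z)$ does not depend on $Z_j$. Given the other $n-2$ outputs, $v_{ij}$ and $v_{ji}$ are the same function of $Z_i$ and of $Z_j$, respectively. They are conditionally i.i.d., so $E(v_{ij}v_{ji})\ge(Ev_{ij})^2$. Since $\sum_{i\ne j}Ev_{ij}=n\sigma$, we have $Ev_{ij}=\sigma/(n-1)$ and
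$$P(\mathcal E)=\sum_{i\ne j}E(v_{ij}v_{ji})\ge\frac n{n-1}\sigma^2 .$$

Now condition on $Z$. The event $\{i,j\notin Q\}$ is unchanged when the positions of $i$ and $j$ in the order are exchanged. The event $\{i\in Q,\ j\notin Q\}$ forces $i$ to precede $j$. Hence
$$P(i\in Q,\ j\notin Q)+\tfrac12P(i,j\notin Q)\le\tfrac12,$$
that is,
$$P(j\notin Q)+P(i\in Q,\ j\notin Q)\le1.\tag{7}$$
On $\mathcal E$ we have $I\ne I'$. By symmetry between the runs,
$$P(\mathcal E)=P(\mathcal E,\ I'\ne J)+P(\mathcal E,\ I'\ne J,\ I=J).$$
Condition also on the second run and apply (7) with $i=J$, $j=I'$. This yields $P(\mathcal E)\le P(I'\ne J)=\delta$ and proves the first assertion.

For the fixed level put $a=\tau/n$, let $K$ be binomial with parameters $(n-2,a)$, and let $w(k)=1/(k+2)$. Given $k\ge1$ exceedances, the first is the largest with probability $1/k$. Therefore
$$\delta=n(n-1)a^2\,Ew(K)^2,\qquad\sigma=(n-1)Ev_{12}=(n-1)a\,Ew(K).$$
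By the Efron–Stein inequality, and because $w$ is decreasing,
$$\operatorname{Var}w(K)\le E\big[K(w(K)-w(K-1))^2\big]=E\frac{Kw(K)^2}{(K+1)^2}\le\frac{P(K\ge1)}4\,Ew(K)^2 .$$
Finally, $P(K\ge1)\le\min(1,\tau)$. $\triangle$

The disagreement of the fixed level takes every value in $[0,1-1/n]$. Jensen's inequality gives $\sqrt\delta\ge\sigma\ge\tau/(2\tau+4)$, so $\tau\to0$ as $\delta\to0$, uniformly in $n$. Thus the criterion of [6] always achieves at least $\sqrt3/2$ of the best saving available to any selection rule, and this ratio tends to $1$ as $\delta\to0$.

Since procedures can be mixed at random, the two theorems also show that $s_n$ is concave and nondecreasing on $[0,\infty)$.

### 4.2 General rules with many classes

A general rule need not single out a classifier. We show that when all classes are unlikely, predicting the class is nevertheless as hard as identifying a selected classifier.

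**Lemma 4.3** *Let $f$ be a combining rule on $m\ge2$ outputs whose class probabilities are at most $\pi$. From a procedure with disagreement $\delta$ one can construct a selection rule, and a procedure for it with the same stopping time and disagreement at most $\delta+e_m(\pi)$, where*
$$e_m(\pi)=\inf_{\lambda>0}\Big(3m^2e^{-\lambda}+\frac{2m^2}\lambda+e^{2\lambda^2+2\lambda}\pi^{1/(m-1)}\Big).$$
*The function $e_m$ is concave and nondecreasing, and tends to $0$ as $\pi\to0$.*

**Proof:** For $i\le k\le m$, let $p_{k,i}(c)$ be the probability that $f=c$ given the first $k$ outputs except $Z_i$. Put
$$a_i=-\ln p_{m,i}(f)\quad(i\le m),\qquad\hat a_i=-\ln p_{L,i}(D)\quad(i\le L).$$
Append independent uniform variables $t_i\in[0,1]$ to the outputs. Let $J$ maximize the score $a_i+\lambda^2t_i$; this is a selection rule. Let $I$ maximize $\hat a_i+\lambda^2t_i$ over $i\le L$. We discard five kinds of events.

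1. For $i\le k$, the event $p_{k,i}(f)>e^\lambda p_{m,i}(f)$. It has probability at most $e^{-\lambda}$, since $E[p_{k,i}(f)/p_{m,i}(f)]\le1$.
2. For $i\le k$, the event $L=k$, $p_{m,i}(D)>e^\lambda p_{k,i}(D)$. It has probability at most $e^{-\lambda}$, since $p_{m,i}(c)$ has mean $p_{k,i}(c)$ given the seed and $Z_1,\dots,Z_k$.
3. For each $i$, the event $L<i$, $D=f$, $a_i>\lambda$. It has probability at most $e^{-\lambda}$, as we see by conditioning on the seed and all outputs except $Z_i$.
4. The event $\max_ia_i\le x$, where $x=\lambda^2+\lambda$. Markov's inequality gives $P(p_{m,i}(c)\ge e^{-x})\le e^xP(f=c)$. By (a), the event has probability at most $\sum_c(e^xP(f=c))^{m/(m-1)}\le e^{2x}\pi^{1/(m-1)}$.
5. The event that two scores are within $2\lambda$ of each other. It has probability at most $2m^2/\lambda$.

Suppose $D=f$ and none of these occurs. By 3 and 4, $J\le L$. By 1 and 2, $|a_i-\hat a_i|\le\lambda$ for all $i\le L$. By 5, $I=J$. The infimum defining $e_m(\pi)$ is attained, and the stated properties of $e_m$ follow from its formula. $\triangle$

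Let $S_n(r,\delta)$ be the supremum of the saving over all laws, all $r$-undecided combining rules and all procedures with disagreement at most $\delta$.

**Theorem 4.4** *For $0<\delta<1$ the limit $s(\delta)=\lim_ns_n(\delta)$ exists, and*
$$\lim_{r\to\infty}\limsup_{n\to\infty}S_n(r,\delta)=s(\delta).$$
*Moreover $\sqrt{3\delta/4}\le s(\delta)\le\sqrt\delta$, and $s(\delta)/\sqrt\delta\to1$ as $\delta\to0$.*

**Proof:** The quantity $S_n(r,\delta)$ is nonincreasing in $r$. It is at least $s_n(\delta)$, since the maximum rule with uniformly distributed probability vectors is $r$-undecided.

Fix $m\ge2$ and write $n=d+mb$ with $0\le d<m$. Condition on the first $d$ outputs and group the others into $m$ blocks of size $b$. An $r$-undecided rule becomes a symmetric function of $m$ i.i.d. blocks. Let $\pi'$ be its largest conditional class probability.

The centered conditional expectations of $1_{\{f=c\}}$ given $b$ disjoint groups of $d$ outputs are its projections on orthogonal subspaces. By symmetry each has variance at most $P(f=c)/b$. Summing over $c$ gives $E\pi'^2\le1/r+1/b$.

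Let the procedure read whole blocks, and at least one. It reads at most $L/b+1$ blocks, so its saving counted in blocks is at least $\sigma-1/m-o(1)$ as $n\to\infty$. Apply Lemma 4.3 and Theorem 4.1 conditionally, and then Jensen's inequality. This gives
$$\limsup_nS_n(r,\delta)\le\frac1m+s_m\big(\delta+e_m(\sqrt{2/r})\big).$$
The concave function $s_m$ is continuous at $\delta$. Hence, for every $m$,
$$\limsup_ns_n(\delta)\le\lim_r\limsup_nS_n(r,\delta)\le s_m(\delta)+1/m .$$
Taking the lower limit in $m$ proves the first assertion. The others follow from Theorem 4.2 and the remark after it. $\triangle$

### 4.3 General rules with a fixed number of classes

**Theorem 4.5** *Let $r\ge2$, $0<\delta\le1/2$ and $n\ge\delta^{-6}$. For every $r$-undecided combining rule, a procedure with disagreement at most $\delta$ satisfies*
$$\sigma\le C\Big(\sqrt\delta+\frac1{\ln r\,\ln(1/\delta)}+\frac1r\Big).$$
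*For a neutral rule the term $1/r$ can be omitted.*

**Proof:** We may assume that $\delta$ is smaller than a suitable absolute constant. Put $\Lambda=\ln(1/\delta)$. Fix $\alpha\in[\sqrt\delta,1]$ and set
$$b=\lfloor\alpha n/4\rfloor,\qquad m=n/b,\qquad\varepsilon=\sqrt{\alpha\delta}.$$
Then $\delta^{3/4}\le\varepsilon\le\delta^{1/2}$, $m\le8/\alpha\le8\varepsilon^{-2/3}$ and $b\ge\varepsilon^{-7}$. In particular every fixed positive power of $\varepsilon$ is $O(\Lambda^{-2})$.

Let $R_c=P(f\ne c\mid Z_1,\dots,Z_{n-2b})$. For a set $\mathcal K$ of classes put $a(\mathcal K)=\sum_{c\in\mathcal K}P(R_c\le\varepsilon)$. Since $E(R_D;\,L\le n-2b)\le\delta$,
$$P\big(L\le(1-\alpha)n\big)\le\delta/\varepsilon+a(\text{all classes}).\tag{8}$$
Steps 1 to 4 bound $a(\mathcal K)$, and Step 5 integrates over $\alpha$.

*Step 1: only one class at a time has a real chance of becoming certain.* Let $\omega(x)=\max\{\varepsilon/(\varepsilon+x),2\varepsilon\}^3$. We use two systems of weights:
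$$\text{hard: }W_c=1_{\{R_c\le\varepsilon\}},\ \ \beta=2\varepsilon;\qquad\text{soft: }W_c=\omega(R_c)-8\varepsilon^3,\ \ \beta=(2\varepsilon)^{3/4}.$$
In both, $0\le W_c\le1$, and $W_c>0$ implies $R_c<1/2$. So at most one weight is nonzero.

Put $N=n-3b$ and $V_c=E(W_c\mid Z_1,\dots,Z_N)$. Cover $\{1,\dots,N\}$ by at most $m$ sets $B$ of size $b$. For one such $B$, let $U_c=E_BV_c$ and $U=\sum_cU_c$. These are functions of a vector $x$ of $n-4b$ outputs.

Let $\xi,\xi'$ be independent vectors of $2b$ outputs, so that $U_c=EW_c(x,\xi)$. If $c\ne c'$, then $f(x,\xi,\xi')$ differs from $c$ or from $c'$. The symmetry of $f$ gives
$$U\big(U-\max_cU_c\big)\le\sum_{c\ne c'}E\big[W_c(x,\xi)W_{c'}(x,\xi')\big]\le2\sum_cE(W_cR_c\mid x).$$
For hard weights the right side is at most $2\varepsilon U$. For soft weights $W_cR_c\le\varepsilon W_c^{2/3}$, so it is at most $2\varepsilon U^{2/3}$. In both cases it follows that $U-\max_cU_c\le\beta$.

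At most one class therefore has $U_c>\beta$. If it exists, call it the leader $\ell_B$. The classes other than the leader have total $U_c$ at most $2\beta$. Let $\Gamma_c$ be the event that $\ell_B=c$ for every $B$ in the cover. These events are disjoint, and
$$\sum_cE(V_c;\ \text{not }\Gamma_c)\le2m\beta.\tag{9}$$

Let $\gamma_c$ be the larger of the values of $P(\Gamma_c)$ in the two systems. Then $\sum_c\gamma_c\le2$, and $\gamma_c\le1/r$ for a neutral rule. In Steps 2 to 4 we fix $\rho>0$ and a set $\mathcal K$ such that $\gamma_c\le e^{-\rho}$ for all $c\in\mathcal K$.

*Step 2: an entropy inequality.* In either system, let $G_c\in[0,1]$ be functions of $Z_1,\dots,Z_N$, and let $\eta=\sum_cE(G_c;\ \text{not }\Gamma_c)$. We claim that
$$\sum_{c\in\mathcal K}EG_c\le\eta+\frac1\rho\Big(\sum_BE(\operatorname{Ent}_BG_{\ell_B};\ \ell_B\in\mathcal K)+Cm\sqrt\eta\Big).\tag{10}$$
Indeed, let $G_c'=G_c1_{\Gamma_c}$. For $c\in\mathcal K$, Jensen's inequality gives $\operatorname{Ent}G'_c\ge\rho\,EG_c'$. Apply (b) and sum over $\mathcal K$. Given the outputs outside $B$, only $G'_{\ell_B}$ can be nonzero. Since $y\ln y$ is Hölder continuous of order $1/2$ on $[0,1]$, replacing $G'_{\ell_B}$ by $G_{\ell_B}$ changes the expected entropy by at most $C\sqrt\eta$. This proves (10).

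*Step 3: a slowly varying function.* Using soft weights, define
$$H_c=V_c+8\varepsilon^3\in[8\varepsilon^3,1],\qquad\varphi_c=\Big(1+\frac{24\ln H_c}{\ln(1/\varepsilon)}\Big)_+ .$$
We drop the subscript $c$ and show that
$$\operatorname{Ent}_B\varphi^4\le C\big(\Lambda^{-1}(E_B\varphi^4)^{1/2}+\Lambda^{-2}\big).\tag{11}$$

Let $\psi(t)=t\ln t-t+1$. Each of $(\ln t)_+^2$, $(\ln t)_+^8$, $(1-t)_+^2$ and $1_{\{t<1/2\}}$ is at most $C\psi(t)$. Let $G$ be a symmetric function of at least $b$ outputs with values in $[\varepsilon^3,1]$. The density $G/EG$ has relative entropy at most $3\Lambda$. Hence, by (c),
$$E\psi(t)\le3\Lambda/b\quad\text{for }t=E(G\mid\text{one output})/EG.\tag{12}$$

Fix all of $Z_1,\dots,Z_N$ except one, denoted by $z$. Then $H(z)=E_\zeta\,\omega(R(z,\zeta))$, where $\zeta=(Z_{N+1},\dots,Z_{N+b})$. Put $\bar H=E_zH$ and let $p\in\{2,8\}$. Applying (12) to $\omega(R(z,\zeta))$ gives
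$$E_z\big(\ln(H/\bar H)\big)_+^p\le C\Lambda/b .$$

For the opposite deviation define
$$\bar R(\zeta)=E_zR(z,\zeta),\qquad t(z,\zeta)=\frac{\varepsilon+R(z,\zeta)}{\varepsilon+\bar R(\zeta)},\qquad H_0=E_\zeta\,\omega(\bar R).$$
For fixed $\zeta$, apply (12) to $(\varepsilon+1_{\{f\ne c\}})/(1+\varepsilon)$, as a function of $z$ and the last $2b$ outputs. This gives $E_z\psi(t)\le3\Lambda/b$. From the definition of $\omega$,
$$\min(1,t^{-3})\le\omega(R)/\omega(\bar R)\le\max(1,t^{-3}).$$
Let $\tilde E$ denote expectation over $\zeta$ with density $\omega(\bar R)/H_0$. The left inequality and Jensen's inequality give $\ln(H_0/H)\le3\tilde E(\ln t)_+$, and so
$$E_z\big(\ln(H_0/H)\big)_+^p\le C\Lambda/b.$$
Since $t\ge\varepsilon/2$, we have $\max(1,t^{-3})\le1+14(1-t)_++8\varepsilon^{-3}1_{\{t<1/2\}}$. The right inequality and $b\ge\varepsilon^{-7}$ then give
$$\bar H/H_0\le1+C\sqrt{\Lambda/b}+C\varepsilon^{-3}\Lambda/b\le1+C\sqrt{\Lambda/b}.$$

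Together these estimates show that $E_z|\ln(H/\bar H)|^p\le C\Lambda/b$. Therefore $E_z|\varphi-E_z\varphi|^p\le C\Lambda^{1-p}/b$, whatever the values of the other outputs. By Jensen's inequality the same bound holds for the conditional moments of the martingale differences of $\varphi$ along $B$. Fact (d) yields $E_B|\varphi-E_B\varphi|^8\le C\Lambda^{-4}$.

Put $\nu=E_B\varphi+\Lambda^{-1/2}$. Using $\operatorname{Ent}G\le E(G-y)^2/y$, which holds for every $y>0$, we obtain
$$\operatorname{Ent}_B\varphi^4\le\nu^{-4}E_B(\varphi^4-\nu^4)^2\le C\nu^2E_B(\varphi-\nu)^2+C\nu^{-4}E_B(\varphi-\nu)^8\le C\nu^2\Lambda^{-1}+C\Lambda^{-2}.$$
This implies (11).

*Step 4: certainty is rare.* We claim that
$$a(\mathcal K)\le C(m\varepsilon+\Theta),\qquad\text{where }\Theta=\Big(\frac m{\Lambda\rho}\Big)^2+\frac m{\Lambda^2\rho}.\tag{13}$$

First use soft weights, with $G_c=\varphi_c^4$ and $A=\sum_{c\in\mathcal K}E\varphi_c^4$. If $\varphi_c>0$, then $V_c\ge\varepsilon^{1/24}/2$. So (9) gives $\eta\le Cm\varepsilon^{3/4-1/24}\le C\varepsilon^{1/24}$. By (10) and (11),
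$$A\le C\varepsilon^{1/24}+\frac{Cm}\rho\Big(\frac{\sqrt A}\Lambda+\frac1{\Lambda^2}\Big),$$
whence $A\le C(\varepsilon^{1/24}+\Theta)$. Now $1_{\{R_c\le\varepsilon\}}\le9W_c$ and $V_c\le16\varphi_c^4+\varepsilon^{1/48}$. Using the latter inequality on $\Gamma_c$ and (9) elsewhere, we get
$$a(\mathcal K)\le C(\varepsilon^{1/48}+\Theta).$$
This proves (13) if $\Theta\ge\varepsilon^{1/48}$.

Otherwise $a(\mathcal K)\le C\varepsilon^{1/48}$, and we use hard weights with $G_c=V_c$. Here $\eta\le4m\varepsilon\le C\varepsilon^{1/3}$ and $\operatorname{Ent}_BV_c\le(E_BV_c)^{1/2}$. By (10),
$$a(\mathcal K)\le4m\varepsilon+\frac{Cm}\rho\big(\sqrt{a(\mathcal K)}+\varepsilon^{1/6}\big)\le4m\varepsilon+\frac{Cm}{\Lambda^2\rho}.$$
This again gives (13).

*Step 5: integration.* We have
$$\sigma\le\sqrt\delta+\int_{\sqrt\delta}^1P\big(L\le(1-\alpha)n\big)\,d\alpha .$$
The terms $\delta/\varepsilon$ and $m\varepsilon$ in (8) and (13) are at most $8\sqrt{\delta/\alpha}$, and contribute $C\sqrt\delta$. Also $a(\mathcal K)\le\min\{1,2P(f\in\mathcal K)\}$. From $m\le8/\alpha$ we get
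$$\int_{\sqrt\delta}^1\min(1,\Theta)\,d\alpha\le\frac C{\Lambda\rho}.$$
For a neutral rule, take all the classes and $\rho=\ln r$. This completes the proof in that case.

In general, divide the classes into three groups for each $\alpha$.

- For those with $\gamma_c\le r^{-1/2}$, argue as above with $\rho=\frac12\ln r$.
- Those with $r^{-1/2}<\gamma_c\le1/2$ number at most $2\sqrt r$, so $a(\mathcal K)\le4r^{-1/2}$. With $\rho=\ln2$, we have $\int_0^1\min(4r^{-1/2},\Theta)\,d\alpha\le Cr^{-1/4}/\Lambda\le C/(\Lambda\ln r)$, where $m$ is replaced by its bound $8/\alpha$.
- At most three classes remain, and they contribute at most $6/r$.

Adding the contributions proves the theorem. $\triangle$

We can now answer the questions of Section 2. The best selection rule is the maximum, with the rising levels (2). A fixed level loses less than 14% of its saving. For large $n$, a general $r$-undecided rule can improve on the maximum only by an amount that vanishes as $r$ grows. The next section shows that the average does improve on it when $\delta$ is small enough in terms of $r$.

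## 5 Examples

We first show that every term in Theorem 4.5 is needed.

**Proposition 5.1** *Let $r\ge2$ and $0<\delta\le1/2$. In (i) and (ii), let $\mu$ be any permutation invariant law with a density on the probability vectors for $r$ classes. With disagreement at most $\delta$:*

*(i) the maximum rule has a procedure with saving at least $\sqrt{3\delta/8}$;*

*(ii) for all sufficiently large $n$, the average rule has a procedure with saving at least $1/(C\ln r\,\ln(1/\delta))$;*

*(iii) for a suitable other law, the maximum rule is $r$-undecided and has a procedure with saving at least $1/(4r)$.*

**Proof:** (i) This follows from Theorem 4.2, since returning the selected classifier gives the right class.

(ii) Let $0<v\le1$ and $k=\lfloor n/(1+v)\rfloor$. The coordinates of $Z_1$ have equal means, and its covariance is a positive multiple of the projection on the vectors with sum zero. Consider the sum of the first $k$ outputs and the sum of the others. After a common scaling, their coordinate differences converge jointly to those of $G$ and $\sqrt v\,G'$, where $G,G'$ are independent standard Gaussian vectors in $\mathbb R^r$.

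Stop at $k$ and announce the leading class if its scaled lead is at least $x_0$. Otherwise read all the outputs.

Write $\phi,\Phi$ for the standard normal density and distribution function. The $r-1$ gaps between the largest coordinate of $G$ and the others have intensity
$$\varrho(x)=r(r-1)\int\phi(y)\phi(y-x)\Phi(y)^{r-2}dy,\qquad x>0 .$$
We have $\phi(y-x)\le e^{xy}\phi(y)\le e^{xy}(1+y_+)(1-\Phi(y))$, and $r(r-1)\phi(1-\Phi)\Phi^{r-2}$ is the density of the second largest coordinate. With $M=\max(0,G_1,\dots,G_r)$, the Cauchy–Schwarz inequality and Gaussian concentration give
$$\varrho(x)\le E\big[(1+M)e^{xM}\big]\le C\sqrt{\ln r}\,e^{Cx^2\ln r}.$$

Take $x_0=c_0/\sqrt{\ln r}$, with an absolute constant $c_0$ so small that $\int_0^{x_0}\varrho\le1/2$. The limiting saving is then at least $v/4$. The limiting disagreement is at most
$$\int_{x_0}^\infty\varrho(x)e^{-x^2/(4v)}dx .$$
This is at most $\delta/2$ for $v=c_1/(\ln r\,\ln(1/\delta))$ and a small absolute constant $c_1$.

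(iii) Choose $p$ with $F(p)^n=1-1/r$. Let a classifier favor class 1 when $Y_i>p$, and a uniformly random other class when $Y_i\le p$. The decision of the maximum rule is uniform. Stopping at the first exceedance never gives a wrong class, and by concavity
$$\sigma=\frac1n\sum_{k=1}^{n-1}\big(1-(1-1/r)^{k/n}\big)\ge\frac{n-1}{2nr}\ge\frac1{4r}.\quad\triangle$$

Thus, for a law as in (i) and (ii) and for $n$ large, no neutral rule saves more than an absolute constant times what the better of the maximum and the average saves on the same classifiers.

Table 1 illustrates Theorem 4.2. Its entries are evaluations of the limits, as $n\to\infty$, for the fixed level:
$$\sigma=1-\frac{1-e^{-\tau}}\tau,\qquad\delta=e^{-\tau}\sum_{k\ge2}\Big(1-\frac1k\Big)\frac{\tau^k}{k!}.$$

Table 1: The fixed level criterion against the bound for all selection rules

| $\tau$ | 0.5 | 1 | 3 | 10 |
|---|---|---|---|---|
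| Disagreement $\delta$ | 0.048 | 0.147 | 0.539 | 0.887 |
| Saving $\sigma$ | 0.213 | 0.368 | 0.683 | 0.900 |
| Upper bound $\sqrt\delta$ | 0.218 | 0.384 | 0.734 | 0.942 |

## 6 Conclusion

For independent and identically distributed classifiers and symmetric rules, we have obtained:

- the exact trade-off between saving and disagreement over all selection rules, attained by the maximum when $F$ is known and continuous;
- the same trade-off over all $r$-undecided combining rules, in the limit $n\to\infty$ and then $r\to\infty$;
- the order of the best saving for each fixed $r$, $\delta\le1/2$ and large $n$, attained by the maximum or by the average.

The bounds for general rules concern patterns on which the complete ensemble is undecided; patterns with a clear winner allow much larger savings. The exact optimal curve for fixed $r$ remains open.
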